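# Optimal sample complexity of empirical risk minimization over clipped ReLU networks for Black–Scholes equations with polynomially growing payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical risk minimization (ERM) over clipped ReLU networks is known to solve Black–Scholes equations with polynomially many samples, provided that the payoff grows polynomially and is itself close to a small network. We ask whether polynomial growth can determine the complexity without the second hypothesis. We consider non-degenerate models in dimension $d$ and all payoffs with $|\varphi(0)|\le1$ and $\|\nabla\varphi(y)\|_1\le(1+\|y\|_\infty)^\lambda$. For $\lambda>0$ and fixed small error, we prove that the minimax sample size is $d^{\lambda^2s^2/\log(1/\kappa)+o(1)}$. Here $s^2$ bounds the variances of the log-returns and $\kappa$ is a one-dimensional maximal correlation. For $\lambda=0$, the network size can be chosen independently of $d$, and the sample size is $\exp(2s\sqrt{2\log d})$ up to logarithmic factors. ERM over sparse clipped ReLU networks attains these bounds. We also find the sharp quasi-polynomial dependence on the accuracy. For basket calls and calls on the maximum, with arbitrary correlations, the network size is polynomial in the reciprocal accuracy and independent of $d$.

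## 1. Introduction

The price of a European option on $d$ assets solves a linear Kolmogorov partial differential equation (PDE) in $d$ space variables, which is out of reach of grid methods when $d$ is large. Beck et al. [3] turned the computation of the solution on a hypercube into a regression problem and solved it with neural networks.

Grohs et al. [13] showed that the solution can be approximated by networks of polynomial size whenever the payoff can. Berner et al. [4] proved that ERM over clipped ReLU networks then needs polynomially many samples if the payoff is bounded. Xiao and Wang [20] extended this to polynomially growing payoffs, using a truncation based on the log-normal tails of the assets.

Several related results use other structure. Elbrächter et al. [7] obtained high uniform approximation rates for the call on the maximum of uncorrelated assets. Gonon [11] proved polynomial bounds for random feature networks, for sufficiently non-degenerate models and suitably integrable payoffs. Gonon and Schwab [12] obtained dimension-independent approximation rates under sparsity conditions on the model. An error analysis for heat equations is given in [6].

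In [20], polynomial growth and log-normal tails serve to control a truncation, while the approximability of the payoff is a separate assumption. In this paper we ask whether growth and tails can decide the complexity by themselves. If we only know a polynomial bound on the total sensitivity $\sum_i|\partial_i\varphi|$ of the payoff, how many samples are needed?

We determine the answer to first order on the logarithmic scale. Let $m^*(d,\varepsilon)$ be the minimax sample size for squared error $\varepsilon$ under Assumption 3.1 below. We prove that
$$
\log m^*(d,\varepsilon)\sim\frac{\big(\log\varepsilon^{-1}+2\lambda s\sqrt{2\log d}\big)^2}{8\log(1/\kappa)}+2s\sqrt{2\log d}
\tag{1.1}
$$
as $d\to\infty$, uniformly for $1/d\le\varepsilon\le1/10$, and that ERM attains this bound. Thus linearly growing payoffs need only $d^{o(1)}$ samples at fixed accuracy. Beyond linear growth the sample size is a power of $d$, and the exponent is quadratic in the excess degree $\lambda$. To our knowledge, neither a polynomial upper bound nor a matching lower bound was known for this class.

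The closest structural result is Austin's theorem [1], a counterpart of Friedgut's theorem [10]. It says that a function which is Lipschitz for the maximum norm is close to a function of boundedly many variables. Low effective dimension in finance is studied in [19]. To obtain (1.1), we need to count the significant ANOVA components of each order with the correct exponential constant. We do so by an inequality of Bohnenblust–Hille type for functions that are neither bounded nor of low degree. Its proof adapts the reduction to a fixed order of Bayart et al. [2], and selects random sets of variables as in [5, 15]. The use of Bohnenblust–Hille inequalities in learning is due to Eskenazis and Ivanisvili [8]. Our lower bound uses random multilinear forms of Kahane–Salem–Zygmund type [14].

The paper is organized as follows. Section 2 introduces the regression problem and the one-asset smoothing operator. Section 3 treats the generalization, approximation and estimation errors, and then two important options. Section 4 concludes.

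## 2. Background Knowledge

### 2.1. Deep learning and empirical risk minimization

Consider the Black–Scholes equation with drift $(\alpha_ix_i)_{i\le d}$, diffusion matrix $\operatorname{diag}(\beta_ix_i)\Sigma$, initial function $\varphi$ and maturity $T$, where the rows of $\Sigma$ are unit vectors. The vector $G$ of log-returns is Gaussian, with
$$
\mathbb EG_i=(\alpha_i-\beta_i^2/2)T,\qquad \operatorname{Cov}(G)=T\operatorname{diag}(\beta)\Sigma\Sigma^*\operatorname{diag}(\beta).
$$
The solution at time $T$ is $f(x)=\mathbb E\varphi(xe^G)$. Products and exponentials of vectors are taken coordinatewise.

**Setting 2.1 (Regression problem).** Let $d\ge3$ and $0<u<v$, and let $\nu$ be the uniform law on $[u,v]$. Let $X\sim\nu^d$ be independent of $G$, and put $Y=Xe^G$ and $V=\varphi(Y)$. The data are $m$ independent copies $(x_i,V_i)$ of $(X,V)$. An estimator is a measurable function $\hat f$ of the data. Its error is $\|\hat f-f\|^2$, where $\|\cdot\|$ is the norm of $L^2(\nu^d)$.

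A fully connected network has at least $d$ parameters. To obtain smaller bounds we count only the nonzero ones.

**Definition 2.1 (Sparse clipped ReLU networks).** For $L,S\in\mathbb N$ and $R,D\ge1$, let $\mathcal N_{L,S,R,D}$ be the class of functions $\max\{-D,\min\{\Phi,D\}\}$ on $[u,v]^d$. Here $\Phi$ is a ReLU network with $L$ affine layers and architecture $(d,S,\dots,S,1)$, whose parameters lie in $[-R,R]$ and of which at most $S$ are nonzero.

This is a compact subset of the class used in [4, 20]. By [4, Theorem 2.6], the map from parameters to functions is Lipschitz for the maximum norms, with constant at most $2\max\{1,v\}L^2R^{L-1}(d+S)^L$. There are at most $2L(d+S)^2$ parameters. Choosing the support and then a grid on it, we get for the covering numbers in the supremum norm
$$
\log\operatorname{Cov}(\mathcal N_{L,S,R,D},r)\le C_v\,SL\log\big(R(d+S)/r\big),\qquad 0<r\le1.
\tag{2.1}
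$$

**Setting 2.2 (Empirical risk minimization).** For $\mathcal H=\mathcal N_{L,S,R,D}$, we denote by $\hat f_{\mathcal H}$ any measurable minimizer of $\sum_{i\le m}(h(x_i)-V_i)^2$ over $h\in\mathcal H$.

### 2.2. Maximal correlation and ANOVA components

Fix $\tau>0$. Let $U\sim\nu$ and $Z\sim N(0,1)$ be independent, and let $\mu$ denote both the law and the density of $\log U+\tau Z$. Define
$$
\mathcal Kh(x)=\mathbb Eh(\log x+\tau Z),\qquad \mathcal Ph=\int h\,d\mu,\qquad \mathcal K_0=\mathcal K-\mathcal P .
$$
We write $\|\cdot\|_{p\to2}$ for the operator norm from $L^p(\mu)$ to $L^2(\nu)$.

**Definition 2.2.** The maximal correlation between the spot price $U$ and the terminal price $Ue^{\tau Z}$ is $\kappa=\|\mathcal K_0\|_{2\to2}$.

We call a function on $\mathbb R^n$ *regular* if it is locally Lipschitz and grows at most exponentially. For such a function put $\tilde\partial_ih(z)=e^{-z_i}\partial_ih(z)$.

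**Lemma 2.1.**

(a) We have $0<\kappa<1$. The norm $\|\mathcal K_0\|_{p\to2}$ is finite for every $p>1$, and $\limsup_{p\uparrow2}\|\mathcal K_0\|_{p\to2}\le\kappa$.

(b) Let $\Pi_N$ be the orthogonal projection of $L^2(\nu)$ onto the polynomials of degree at most $N$. Then $\|(I-\Pi_N)\mathcal K_0\|_{2\to2}\le Ce^{-cN}$.

(c) If $1<p<q$ and $h$ is regular on $\mathbb R$, then $\|h-\mathcal Ph\|_{L^p(\mu)}\le C\|\tilde\partial h\|_{L^q(\mu)}$.

*Proof.* The kernel of $\mathcal K$ with respect to $\mu$ is a constant multiple of $e^{-(z-\log x)^2/2\tau^2}/\mu(z)$. It is holomorphic for $x$ in a complex neighbourhood of $[u,v]$. There it is bounded by $e^{C(1+|z|)}$, which has all moments under $\mu$. Hence $\mathcal K$ maps $L^p(\mu)$ boundedly into the bounded holomorphic functions on that neighbourhood. Bernstein's theorem on polynomial approximation gives (b), and the Riesz–Thorin theorem gives the limit in (a).

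The operator $\mathcal K_0$ is Hilbert–Schmidt, so its norm is attained at a centred function $h$. If $\kappa=1$, equality in Jensen's inequality would force $h$ to be constant, which is impossible. The choice $h(z)=z$ shows that $\kappa>0$.

The density $\mu$ is a convolution of log-concave densities, hence log-concave. Therefore $\min\{\mu(-\infty,z],\mu[z,\infty)\}\le C\mu(z)$. By Fubini's theorem, $\int|w|\,d\mu\le C\int|w'|\,d\mu$ whenever $w$ vanishes at the median $z_0$. Taking $w=|h-h(z_0)|^p$ and applying Hölder's inequality gives $\|h-h(z_0)\|_p\le Cp\|h'\|_p$. Since $e^z$ has all moments, a second application gives (c). $\square$

For a regular $g$ on $\mathbb R^n$ and $A\subseteq[n]=\{1,\dots,n\}$, put
$$
g_A=\big(\mathcal K_0^{\otimes A}\otimes\mathcal P^{\otimes A^c}\big)g .
$$
Since $\int\mathcal K_0h\,d\nu=0$, these functions are orthogonal in $L^2(\nu^n)$. They are the ANOVA components of $\mathcal K^{\otimes n}g=\sum_Ag_A$.

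Call a pair $(p,\eta)\in(1,2]\times(0,\infty)$ *admissible* if $\eta\|\mathcal K_0\|_{p\to2}\le\sqrt{p-1}$. By Lemma 2.1(a), every $p$ is admissible with some $\eta$, and every $\eta<1/\kappa$ is admissible with all $p$ close to $2$. The next lemma is the standard passage from such a bound to hypercontractivity.

**Lemma 2.2.** If $(p,\eta)$ is admissible, then $\sum_A\eta^{2|A|}\|g_A\|^2\le\|g\|^2_{L^p(\mu^n)}$.

*Proof.* For $1<p\le2$, the inequality of Ricard and Xu [16] states that $(\mathcal Ph)^2+(p-1)\|h-\mathcal Ph\|_p^2\le\|h\|_p^2$. Consequently,
$$
\|(\mathcal P+\eta\mathcal K_0)h\|^2=(\mathcal Ph)^2+\eta^2\|\mathcal K_0(h-\mathcal Ph)\|^2\le\|h\|_p^2 .
$$
Since $p\le2$, Minkowski's integral inequality shows that tensor products of contractions from $L^p$ to $L^2$ are contractions. Finally, $(\mathcal P+\eta\mathcal K_0)^{\otimes n}g=\sum_A\eta^{|A|}g_A$. $\square$

## 3. Main Results

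Fix $c_0\ge0$, $\lambda\ge0$ and $0<\tau\le s$. For the lower bounds, we suppose that $\tau<s$ when $\lambda=0$.

**Assumption 3.1.**

(i) *Tail condition:* $|\mathbb EG_i|\le c_0$ and $\operatorname{Var}G_i\le s^2$ for all $i$.

(ii) *Non-degeneracy:* $\operatorname{Cov}(G)-\tau^2I_d$ is positive semidefinite.

(iii) *Polynomial growth:* $\varphi:\mathbb R^d\to\mathbb R$ is locally Lipschitz, $|\varphi(0)|\le1$, and $\|\nabla\varphi(y)\|_1\le(1+\|y\|_\infty)^\lambda$ almost everywhere.

**Remark 3.1.** Condition (iii) implies $|\varphi(y)|\le(1+\|y\|_\infty)^{1+\lambda}$. With $\lambda=0$ it covers calls and puts on weighted averages, maxima, minima and other order statistics. Their powers of degree $1+\lambda$ are covered after division by a constant. No approximability of $\varphi$ is assumed.

Throughout, we write
$$
b_d=e^{s\sqrt{2\log d}},\qquad \ell=\log\frac{b_d^{2\lambda}}{\varepsilon},\qquad \Lambda=\frac{\ell^2}{8\log(1/\kappa)} .
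$$
The accuracy $\varepsilon$ and the failure probability $\varrho$ lie in $(0,1)$. Constants $c,C>0$ may depend on $u,v,c_0,s,\tau,\lambda$ and on auxiliary exponents such as $\delta$. They never depend on $d,\varepsilon,\varrho,m$ or on the particular model and payoff.

### 3.1. Generalization error

Under Assumption 3.1(i), a union bound gives
$$
\mathbb P\big[\max_iG_i>c_0+st\big]\le de^{-t^2/2},\qquad t\ge0.
\tag{3.1}
$$
For $t=\sqrt{2\log d}+w$ with $w\ge0$, the right side is at most $e^{-w^2/2}$. Hence, for every $p\ge0$,
$$
\mathbb E\big[(1+\|Y\|_\infty)^p\mid X\big]\le C_pb_d^p .
\tag{3.2}
$$
In particular, under (i) and (iii) we have $|f|\le D_d:=C_0b_d^{1+\lambda}$ for a constant $C_0\ge1$.

We truncate the labels as in [20]. We use Bernstein's inequality in place of Hoeffding's, so that the truncation level enters only through its square.

**Lemma 3.1.** Let $\mathcal H=\mathcal N_{L,S,R,D}$. Let $K\ge D$ satisfy $\mathbb EV^4\le K^4$ and $\mathbb P[|V|>K]\le\varrho/(2m^2)$. Then, with probability at least $1-\varrho$,
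$$
\|\hat f_{\mathcal H}-f\|^2\le12\inf_{h\in\mathcal H}\|h-f\|^2+\frac{CK^2}{m}\Big[SL\log\big(R(d+S)m\big)+\log\frac4\varrho\Big].
$$

*Proof.* Let $\tilde V=V\mathbf 1\{|V|\le K\}$ and $\tilde f(X)=\mathbb E[\tilde V\mid X]$. The Jensen and Cauchy–Schwarz inequalities give $\|\tilde f-f\|^2\le K^2/m$. With probability at least $1-\varrho/2$, no label is changed by the truncation.

The excess loss $\xi_h=(h(X)-\tilde V)^2-(\tilde f(X)-\tilde V)^2$ satisfies
$$
|\xi_h|\le4K^2,\quad \mathbb E\xi_h=\|h-\tilde f\|^2,\quad \mathbb E\xi_h^2\le16K^2\,\mathbb E\xi_h,\quad |\xi_h-\xi_{h'}|\le4K\|h-h'\|_\infty .
$$
Apply Bernstein's inequality on a $1/m$-net of $\mathcal H$. With probability at least $1-\varrho/2$, the empirical mean of every $\xi_h$ differs from $\mathbb E\xi_h$ by at most $\frac12\mathbb E\xi_h+\Delta$, where
$$
\Delta=CK^2m^{-1}\log\big(4\operatorname{Cov}(\mathcal H,1/m)/\varrho\big).
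$$
On both events, $\|\hat f_{\mathcal H}-\tilde f\|^2\le3\|h-\tilde f\|^2+4\Delta$ for all $h\in\mathcal H$. The triangle inequality and (2.1) finish the proof. $\square$

**Theorem 3.1.** Suppose that Assumption 3.1(i) and (iii) hold. Let $\delta\in(0,1)$ and $\mathcal H=\mathcal N_{L,S,R,D_d}$ with $R\ge D_d$. If
$$
m\ge C\,b_d^2\log d\;\big[e^{\ell}SL\log(2SR/D_d)\big]^{1+\delta}\varrho^{-\delta},
$$
then $\|\hat f_{\mathcal H}-f\|^2\le12\inf_{h\in\mathcal H}\|h-f\|^2+\varepsilon/2$ with probability at least $1-\varrho$.

*Proof.* By (3.1) and (3.2), Lemma 3.1 applies with $K=Ce^{(1+\lambda)st}$, where $t^2=2\log(2dm^2/\varrho)$. Write $m=w\,b_d^2\log d$, so that $w\ge1$. Since $\log(d\,b_d^4\log^2d)\le(\sqrt{\log d}+C)^2$, we have
$$
t\le\sqrt{2\log d}+C+C\sqrt{\log(w/\varrho)},\qquad K^2\le C\,b_d^2\,\varepsilon e^{\ell}\,e^{C\sqrt{\log(w/\varrho)}} .
$$
The bracket in Lemma 3.1 is at most $CSL\log(2SR/D_d)\log d\,\log(4w/\varrho)$. The last term of that lemma is therefore at most
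$$
C\varepsilon\,e^{\ell}SL\log(2SR/D_d)\,w^{-1}(w/\varrho)^{\delta/(1+\delta)} .
$$
Under the hypothesis on $m$, this is at most $\varepsilon/2$. $\square$

### 3.2. Approximation error

We show that few ANOVA components of the solution matter. Fix $\delta\in(0,1)$. Choose $q\in(1,2)$, and define $p_j\in(1,2)$ for $j\ge1$, so that
$$
2/q-1>1-\delta,\qquad j(2/p_j-1)=1-\delta .
\tag{3.3}
$$
For a regular $g$ on $\mathbb R^n$, put
$$
\Gamma(g)=\Big\|\Big(\sum_i|\tilde\partial_ig|^q\Big)^{1/q}\Big\|_{L^2(\mu^n)} .
$$
The first lemma treats a fixed order $j$, with no control of the dependence on $j$.

**Lemma 3.2.** For every $j\ge1$ there is $C_j$ such that, for all $n$ and all regular $h$ on $\mathbb R^n$,
$$
\sum_{|B|=j}\|h_B\|^{p_j}\le C_j\,\Gamma(h)^{p_j}.
$$

*Proof.* Take an admissible pair $(q_0,\eta_0)$ with $q_0<q$. Let $\mathcal P_i$ denote integration in the $i$-th variable. The components of $h-\mathcal P_ih$ are $h_B$ for $B\ni i$, and zero otherwise. Lemma 2.2, and Lemma 2.1(c) in the $i$-th variable, give
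$$
\omega_i^2:=\sum_{|B|=j,\ B\ni i}\|h_B\|^2\le\eta_0^{-2j}\|h-\mathcal P_ih\|_{q_0}^2\le C_j\|\tilde\partial_ih\|_q^2 .
$$
Thus $\sum_i\omega_i^q\le C_j\Gamma(h)^q$. Relabel the variables so that $\omega_i$ is nonincreasing. Then $\omega_i\le C_j\Gamma(h)i^{-1/q}$.

Write $p=p_j$. At most $i^{j-1}$ sets $B$ have largest element $i$. By Hölder's inequality, they contribute at most
$$
i^{(j-1)(1-p/2)}\omega_i^p\le C_j\Gamma(h)^p\,i^{(j-1)(1-p/2)-p/q}.
$$
The last exponent equals $-1+\frac p2\big[j(2/p-1)-(2/q-1)\big]$. By (3.3) it is less than $-1$, so the sum over $i$ converges. $\square$

Applied at order $k$, this lemma would lose a factor $C^k$, which would change the exponent in (1.1). We avoid the loss by using it for only $j$ of the $k$ variables of a component, with $j$ large and fixed. Each remaining variable then contributes a factor close to $\kappa$.

**Proposition 3.1.** Let $\kappa_1\in(\kappa,1)$. There are $j\in\mathbb N$ and $C$ with the following property. For every $d$, every regular $g$ on $\mathbb R^d$ and all $k,n\in\mathbb N$,
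$$
\sum_{|A|=k}\|g_A\|^2\le C\,\Gamma(g)^2\kappa_1^{2k},
\tag{3.4}
$$
and there is a family $\mathcal A$ of at most $n^{k+j}$ sets of size $k$ such that
$$
\sum_{|A|=k,\ A\notin\mathcal A}\|g_A\|^2\le C\,\Gamma(g)^2\kappa_1^{2k}\,n^{-(1-\delta)} .
\tag{3.5}
$$

*Proof.* Choose $\eta\in(1/\kappa_1,1/\kappa)$. Since $p_j\to2$, we can fix $j\ge2$ such that $(p,\eta)$ is admissible for $p=p_j$. We use the elementary inequalities
$$
\sum_{i}W_i\le\Big(\sum_iW_i^{r/2}\Big)^{2/r},\qquad \sum_{i>M}W_i\le M^{1-2/r}\Big(\sum_iW_i^{r/2}\Big)^{2/r},
\tag{3.6}
$$
valid for $W_1\ge W_2\ge\dots\ge0$ and $0<r<2$. For $k<j$, both claims follow from Lemma 3.2 and (3.6) with $r=p_k$ and $M=n^k$, because $\kappa_1^{-2j}$ is a constant.

Now let $k\ge j$. For $|B|=j$ and $I\subseteq[d]$, define
$$
W_B=\sum_{|A|=k,\ A\supseteq B}\|g_A\|^2,\qquad W_{B,I}=\sum_{|A|=k,\ A\cap I=B}\|g_A\|^2 .
$$

*Step 1: a fixed set $I$.* Let $z\sim\mu^{I^c}$ collect the variables outside $I$, and let $h^z=g(\cdot,z)$. Take $B\subseteq I$ and fix $x_B$. For $B'\subseteq I^c$, the $B'$-component of the function $z\mapsto h^z_B(x_B)$ is $g_{B\cup B'}(x_B,\cdot)$. Lemma 2.2 and Minkowski's integral inequality give
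$$
\eta^{2(k-j)}W_{B,I}\le\int\big(\mathbb E_z|h_B^z(x_B)|^p\big)^{2/p}\,d\nu^B(x_B)\le\big(\mathbb E_z\|h^z_B\|^p\big)^{2/p}.
$$
Raise this to the power $p/2$, sum over $B$, and apply Lemma 3.2 to $h^z$. Since $\mathbb E_z\Gamma(h^z)^2\le\Gamma(g)^2$, we obtain
$$
\sum_BW_{B,I}^{p/2}\le C\eta^{-kp}\,\Gamma(g)^p .
\tag{3.7}
$$

*Step 2: a random set $I$.* Let $I$ contain each index independently with probability $1/k$. For $A\supseteq B$ with $|A|=k$, we have
$$
\mathbb P[A\cap I=B]=k^{-j}(1-1/k)^{k-j}\ge k^{-j}/e .
$$
Hence $\mathbb EW_{B,I}\ge k^{-j}W_B/e$. Moreover $W_{B,I}\le W_B$, so $W_{B,I}^{p/2}\ge W_{B,I}W_B^{p/2-1}$ whenever $W_B>0$. Taking expectations in (3.7) yields
$$
\sum_BW_B^{p/2}\le Ck^j\eta^{-kp}\,\Gamma(g)^p\le C\kappa_1^{kp}\,\Gamma(g)^p .
\tag{3.8}
$$

*Step 3: selection.* Inequality (3.4) follows from (3.6) and (3.8). Let $\mathcal B$ consist of the $n^j$ sets $B$ with the largest $W_B$, or of all of them if there are fewer. Let $\mathcal A$ consist of the sets of size $k$ all of whose $j$-element subsets lie in $\mathcal B$. Each member of $\mathcal A$ is a union of $\lceil k/j\rceil$ members of $\mathcal B$, so $|\mathcal A|\le n^{k+j}$. The left side of (3.5) is at most $\sum_{B\notin\mathcal B}W_B$. Now (3.5) follows from (3.6), (3.8) and (3.3). $\square$

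**Theorem 3.2.** For every $\delta\in(0,1)$, $d$ and $\varepsilon$, there is a class $\mathcal H=\mathcal N_{L,S,R,D_d}$ with
$$
S\le Ce^{(1+\delta)\Lambda},\qquad L\le C(1+\ell)^4,\qquad 0\le\log(R/D_d)\le C(1+\ell)^3,
$$
such that $\inf_{h\in\mathcal H}\|h-f\|^2\le\varepsilon$ for every problem satisfying Assumption 3.1.

*Proof. Step 1: removing the correlations.* By (ii), we may write $G=\tau Z+G'$, where $Z$ is a standard Gaussian vector and $G'$ is an independent Gaussian vector. Then $f=\mathcal K^{\otimes d}g$ for the regular function $g(z)=\mathbb E\varphi(e^{z+G'})$. By Hölder's inequality and (i), for almost every $z$,
$$
|\tilde\partial_ig(z)|^q=\big|\mathbb E\big[e^{G_i'}\partial_i\varphi(e^{z+G'})\big]\big|^q\le C\,\mathbb E|\partial_i\varphi(e^{z+G'})|^q .
$$
Sum over $i$, and use (iii), Jensen's inequality and (3.2). For each fixed $q\in(1,2)$ we get
$$
\Gamma(g)^2\le C\,\mathbb E(1+\|Y\|_\infty)^{2\lambda}\le C\varepsilon e^{\ell}.
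\tag{3.9}
$$
Replacing $Y_i$ by $0$ changes $\varphi(Y)$ by at most $Y_i(1+\|Y\|_\infty)^\lambda$. Also, $\mathcal P_ig$ is the best $L^2$ approximation of $g$ that does not depend on $z_i$. The Cauchy–Schwarz inequality therefore gives
$$
\|g-\mathcal P_ig\|_2^2\le C\varepsilon e^{\ell}.
\tag{3.10}
$$

*Step 2: choosing the components.* Take $\delta_1\in(0,1)$ and $\kappa<\kappa_1<\kappa_2<1$, and put $\theta=\log(1/\kappa_2)$. Let $C_1$ be a large constant and $k_0=\lfloor(\ell+C_1)/(2\theta)\rfloor$. For $1\le k\le k_0$, apply Proposition 3.1 with $\delta_1$ in place of $\delta$ and with
$$
n_k=\Big\lceil\exp\frac{\ell+C_1-2\theta k}{1-\delta_1}\Big\rceil .
$$
Keep the resulting components and the constant $g_\emptyset$, and discard all others.

By (3.9), the discarded squared norm at order $k$ is at most $C\varepsilon e^{-C_1}(\kappa_1/\kappa_2)^{2k}$. This follows from (3.5) for $k\le k_0$ and from (3.4) for $k>k_0$. For large $C_1$, the sum over $k$ is at most $\varepsilon/9$. Since $k(a-2\theta k)\le a^2/(8\theta)$, the number $M$ of retained components satisfies
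$$
\log M\le\frac{\ell^2}{8\theta(1-\delta_1)}+C(1+\ell).
\tag{3.11}
$$

*Step 3: polynomials.* Replace each retained $g_A$ with $A\ne\emptyset$ by $\Pi_N^{\otimes A}g_A$. For $i\in A$ we have $g_A=(g-\mathcal P_ig)_A$. By Lemma 2.1(b) and (3.10), the total squared error is at most $CMk_0e^{-2cN}\varepsilon e^\ell$. This is at most $\varepsilon/9$ for some $N\le C(1+\ell)^2$.

Expand these polynomials in the variables $(x_i-u)/(v-u)\in[0,1]$. There are at most $M(N+1)^{k_0}$ monomials, each of degree at most $Nk_0\le C(1+\ell)^3$. The normalized Legendre polynomials of degree at most $N$ have coefficients bounded by $C^N$, and $\|g_A\|\le Ce^{\ell/2}$. Hence the absolute values of all coefficients sum to at most $\exp(C(1+\ell)^3)$.

*Step 4: networks.* By [17, Lemma A.3], a product of $r$ numbers in $[0,1]$ is computed with error at most $r^22^{-t}$ by a ReLU network of width $6r$, depth $O(t\log(2r))$ and parameters bounded by $1$. Pad every monomial with factors $1$ to length $r=Nk_0$, and take $t=\lceil C(1+\ell)^3\rceil$. Run these networks in parallel, and form their linear combination with output bias $g_\emptyset$, noting that $|g_\emptyset|\le D_d$. Since $\varepsilon\ge e^{-\ell}$, the additional uniform error is at most $\sqrt\varepsilon/3$.

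The three errors add up to at most $\sqrt\varepsilon$ in norm, and clipping at $D_d$ does not increase the error. The bounds on $L$ and $R$ are as stated, and $\log S\le\log M+C(1+\ell)\log(2+\ell)$. By (3.11), this is at most $(1+\delta)\Lambda+C$ when $\delta_1$ and $\kappa_2-\kappa$ are small enough. Using the bound (3.11) in place of $M$, all size parameters can be chosen independently of the model and the payoff. $\square$

### 3.3. Estimation error

The two preceding subsections combine into the upper bound.

**Theorem 3.3.** For every $\delta\in(0,1)$, $d$ and $\varepsilon$, there is a class $\mathcal H$ of sparse clipped ReLU networks with $S\le Ce^{(1+\delta)\Lambda}$ and the following property. For every problem satisfying Assumption 3.1, every $\varrho$, and every
$$
m\ge C\,b_d^2\log d\;e^{(1+\delta)\Lambda}\varrho^{-\delta},
$$
we have $\mathbb P\big[\|\hat f_{\mathcal H}-f\|^2\le\varepsilon\big]\ge1-\varrho$.

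*Proof.* Apply Theorem 3.2 with accuracy $\varepsilon/24$, and then Theorem 3.1, both with $\delta/4$ in place of $\delta$. Since $\Lambda$ is quadratic in $\ell$, all factors $e^{C(1+\ell)}$ are absorbed by $Ce^{\delta\Lambda/4}$. $\square$

We now show that no estimator does substantially better. The first lemma provides many Lipschitz payoffs with well separated prices.

**Lemma 3.3.** Let $\kappa_0\in(0,\kappa)$, $k\ge1$ and $n\ge Ck$. There are at least $\frac12e^{n^k/8}$ functions $\psi:\mathbb R^{kn}\to[-1,1]$ with the following properties. Each is $Ck$-Lipschitz for the maximum norm. The functions $x\mapsto\mathbb E\psi(xe^{\tau Z})$, where $Z$ is a standard Gaussian vector, have pairwise distances at least $\kappa_0^k/(12k\sqrt n)$ in $L^2(\nu^{kn})$.

*Proof.* By the definition of $\kappa$ and a density argument, there is a bounded Lipschitz function $\chi$ on $\mathbb R$ such that $\chi(Ue^{\tau Z_1})$ has mean $0$ and variance less than $1$, while $\zeta(x)=\mathbb E\chi(xe^{\tau Z_1})$ satisfies $\|\zeta\|\ge\kappa_0$.

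For $\sigma\in\{\pm1\}^{[n]^k}$, let
$$
F_\sigma(w_1,\dots,w_k)=\sum_{i_1,\dots,i_k}\sigma_{i_1\dots i_k}\,w_{1,i_1}\cdots w_{k,i_k},
$$
and let $\|F_\sigma\|$ be its supremum over the product of the Euclidean unit balls. The unit ball has a $1/(2k)$-net with at most $(5k)^n$ points, and $\|F_\sigma\|$ is at most twice the maximum of $|F_\sigma|$ over the product of these nets. For random signs, Hoeffding's inequality gives
$$
\mathbb P\big[\|F_\sigma\|>6k\sqrt n\big]\le2(5k)^{nk}e^{-9k^2n/2}\le\tfrac12 .
$$
A Hamming ball of radius $n^k/4$ contains at most a fraction $e^{-n^k/8}$ of all sign arrays. We can thus select greedily at least $\frac12e^{n^k/8}$ arrays with $\|F_\sigma\|\le6k\sqrt n$, any two of which differ in at least $n^k/4$ places.

Write $y=(y_{l,i})_{l\le k,\,i\le n}$. Let $w_l^0(y)=n^{-1/2}(\chi(y_{l,i}))_{i\le n}$, and let $w_l(y)$ be its projection onto the unit ball. The map $w_l$ is $C$-Lipschitz from the maximum norm to the Euclidean norm. Therefore
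$$
\psi_\sigma=\frac{F_\sigma(w_1,\dots,w_k)}{6k\sqrt n}
$$
is bounded by $1$ and $Ck$-Lipschitz.

Define $\psi_\sigma^0$ in the same way from the $w_l^0$. Its price is
$$
\frac{n^{-k/2}}{6k\sqrt n}\sum_{i_1,\dots,i_k}\sigma_{i_1\dots i_k}\prod_{l\le k}\zeta(x_{l,i_l}).
$$
The products are orthogonal, because $\zeta$ is centred. For the selected arrays these prices therefore have pairwise distances at least $\kappa_0^k/(6k\sqrt n)$.

Finally, let $y=Xe^{\tau Z}$ with $X\sim\nu^{kn}$. By Hoeffding's inequality, $w_l(y)=w^0_l(y)$ for all $l$ except with probability $ke^{-cn}$. The prices of $\psi_\sigma$ and $\psi_\sigma^0$ thus differ in norm by at most $(1+\|\chi\|_\infty^k)\sqrt k\,e^{-cn/2}$. For $n\ge Ck$, this is at most $\kappa_0^k/(24k\sqrt n)$. $\square$

The second lemma bounds the information carried by a shift of a log-normal variable. We write $\operatorname{KL}$ for the relative entropy of the laws.

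**Lemma 3.4.** For $a\ge0$, $M>0$, $0<\gamma\le s^2$ and $Z\sim N(0,1)$,
$$
\operatorname{KL}\big(a+Me^{\sqrt\gamma Z}\,\big\|\,Me^{\sqrt\gamma Z}\big)\le\frac{Ca^2}{\gamma M^2}.
$$

*Proof.* Put $t=(a/M)e^{-\sqrt\gamma Z}$ and $h=\gamma^{-1/2}\log(1+t)$. After taking logarithms and rescaling, we have to compare $Z+h$ with $Z$. The map $Z\mapsto Z+h$ has derivative $1/(1+t)$, so the relative entropy is $\mathbb E[Zh+h^2/2+\log(1+t)]$. Gaussian integration by parts gives $\mathbb E[Zh]=-\mathbb E[t/(1+t)]$. Since $\log(1+t)-t/(1+t)\le t^2/2$ and $h^2\le t^2/\gamma$, the relative entropy is at most $\frac12(1+\gamma^{-1})e^{2\gamma}a^2/M^2$. $\square$

Let $m^*(d,\varepsilon)$ be the least $m$ for which some estimator has error at most $\varepsilon$ with probability at least $3/4$, for every problem satisfying Assumption 3.1.

**Theorem 3.4.** For every $\delta\in(0,1)$, all $d\ge C$ and all $\varepsilon\in[1/d,1/10]$,
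$$
m^*(d,\varepsilon)\ge c\,b_d^2(\log d)^{-1/2}\,e^{(1-\delta)\Lambda}.
$$
The bound holds even if the law of $G$ is known to the estimator.

*Proof.* Suppose first that $\tau<s$.

*Step 1: the model.* Split $[d]$ into sets $I,I',J$ with $|I|=|I'|=\lfloor d/3\rfloor$. Let $Z_0,\dots,Z_d$ be independent standard Gaussian variables, put $\gamma=(s^2-\tau^2)/\sqrt{\log d}$, and set
$$
G_i=sZ_i\ \ (i\in I),\qquad G_i=\sqrt\gamma Z_0+\sqrt{s^2-\gamma}\,Z_i\ \ (i\in I'),\qquad G_i=\tau Z_i\ \ (i\in J).
$$
Conditions (i) and (ii) hold. The assets in $J$ will carry the signal, those in $I$ will amplify it, and those in $I'$ will supply noise.

We have $\max_{I'}Y_i=Me^{\sqrt\gamma Z_0}$, where $M$ does not involve $Z_0$. The maximum of $\lfloor d/3\rfloor$ independent standard Gaussian variables has mean at least $\sqrt{2\log d}-C$, and it is sub-Gaussian about its mean with variance proxy $1$. Together with $\gamma\sqrt{\log d}\le s^2$ and Jensen's inequality, this gives
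$$
\mathbb E[M^{-2}\mid X]\le Cb_d^{-2},\qquad \mathbb E\big[(1+\max_IY_i)^\lambda\mid X\big]\ge c\,b_d^\lambda .
\tag{3.12}
$$

*Step 2: two calls on the maximum.* Consider the payoffs $(\max_{I'}y_i+a-2)_+$ for $a=0,1$. By (3.12), for large $d$ their prices differ everywhere by at least $3/4>2\sqrt\varepsilon$. Condition on all variables except $Z_0$. By Lemma 3.4, (3.12) and the data processing inequality, the relative entropy of one observation under $a=1$ with respect to $a=0$ is at most $Cb_d^{-2}\sqrt{\log d}$.

A successful estimator distinguishes the two payoffs with both error probabilities at most $1/4$. By Pinsker's inequality, it needs
$$
m\ge c\,b_d^2(\log d)^{-1/2}.
\tag{3.13}
$$
This proves the theorem when $\ell$ is at most any given constant. From now on, $\ell$ is large.

*Step 3: many payoffs.* Take $\kappa_0<\kappa$ and a small constant $c_1>0$, and put
$$
\theta=\log(1/\kappa_0),\qquad k=\lfloor\ell/(4\theta)\rfloor,\qquad n=\lfloor c_1k^{-4}e^{\ell/2}\rfloor .
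$$
Then $n\ge Ck$, and $kn\le e^{\ell/2}\le b_d^\lambda\sqrt d\le|J|$ for large $d$. Let the functions $\psi$ of Lemma 3.3 act on $kn$ coordinates in $J$, and define
$$
\varphi_\psi(y)=\frac1{C_2k}\Big[\big(1+\max_I|y_i|\big)^\lambda\big(1+\psi(y)\big)+\max_{I'}y_i\Big].
$$
For a large constant $C_2$, these payoffs satisfy (iii). By the independence of the blocks, (3.12) and Lemma 3.3, the squared distance between any two of their prices is at least
$$
\frac{c\,b_d^{2\lambda}\kappa_0^{2k}}{k^4n}\ge\frac{c\,\varepsilon e^{\ell/2}}{k^4n}\ge9\varepsilon ,
\tag{3.14}
$$
provided $c_1$ is small enough.

*Step 4: information.* Compare one observation under $\varphi_\psi$ with one under the payoff $(C_2k)^{-1}\max_{I'}y_i$. Apply Lemma 3.4 conditionally, with $a=(1+\max_IY_i)^\lambda(1+\psi(Y))$. This variable is nonnegative and independent of $(M,Z_0)$. By (3.2) and (3.12), the relative entropy is at most $\Delta=Cb_d^{2\lambda-2}\sqrt{\log d}$.

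By (3.14), a successful estimator identifies $\psi$ with probability at least $3/4$. Fano's inequality [18] gives $m\Delta+\log2\ge\frac34(n^k/8-\log2)$. Since $b_d^{2\lambda}\le e^\ell$, we conclude that
$$
m\ge c\,b_d^2(\log d)^{-1/2}e^{-\ell}n^k,\qquad \log n^k=\frac{\ell^2}{8\theta}-O(\ell\log\ell).
$$
The theorem follows by taking $\kappa_0$ close to $\kappa$.

It remains to treat $\tau=s$ and $\lambda>0$. In this case $\ell$ is large whenever $d$ is. Let $I'$ consist of a single index and take $\gamma=s^2$, so that $M\ge u$. Steps 3 and 4 then give $m\ge ce^{-\ell}n^k$. This suffices, because $b_d^2\le e^{\ell/\lambda}$. $\square$

Since $\delta$ is arbitrary, Theorems 3.3 and 3.4 have the following consequence.

**Corollary 3.1.** Relation (1.1) holds, and it is attained by ERM over sparse clipped ReLU networks. In particular, fix $\varepsilon\le1/10$ and let $d\to\infty$.

(a) If $\lambda>0$, then $m^*(d,\varepsilon)=d^{\lambda^2s^2/\log(1/\kappa)+o(1)}$.

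(b) If $\lambda=0$, then the depth and the number of nonzero parameters can be chosen independently of $d$, and
$$
c\,(\log d)^{-1/2}\le m^*(d,\varepsilon)\,e^{-2s\sqrt{2\log d}}\le C_\varepsilon\log d .
$$

**Remark 3.2.** For $\tau=s$, the hard model above has independent assets with equal volatility, so (a) does not rely on unusual correlations. The exponent in (a) is also optimal for the network size. Indeed, by (3.14), a class that approximates every price with error $\varepsilon$ contains at least $\frac12e^{n^k/8}$ functions at mutual distance at least $\sqrt\varepsilon$. By (2.1), this forces $S\ge d^{\lambda^2s^2/\log(1/\kappa)-o(1)}$ whenever $L$ and $\log R$ are at most $d^{o(1)}$.

### 3.4. Important cases with arbitrary correlations

By Theorem 3.4, quasi-polynomial dependence on $\varepsilon^{-1}$ is unavoidable for the whole class. For the two options studied in [20], the dependence becomes polynomial, and non-degeneracy is not needed.

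**Example 3.1 (Basket call).** Let $\varphi(y)=(\sum_ic_iy_i-K_d)_+$, where $c_i\ge0$, $\sum_ic_i=1$ and $K_d>0$.

**Example 3.2 (Call on the maximum).** Let $\varphi(y)=(\max_ic_iy_i-K_d)_+$, where $c_i\in[0,1]$ and $K_d>0$.

Put $\xi_i=c_ie^{G_i}$. The next lemma adapts the greedy selection that Feldman and Vondrák [9] used for submodular functions.

**Lemma 3.5.** Suppose that Assumption 3.1(i) holds. Let $h(x)=\mathbb E(\max_{i\le n}x_i\xi_i-M)_+$, where $M\ge0$ is any random variable, possibly dependent on $G$. If $n\ge C$, there is a set $J$ with $|J|\le n/2$ such that $\|h-\mathbb E[h\mid X_J]\|^2\le Cn^{-1/3}$.

*Proof.* Let $h^A$ be defined like $h$, with the maximum restricted to $A$, and let $h^\emptyset=0$. For $i\notin A$, put
$$
\Delta_i^A=h^{A\cup\{i\}}-h^A=\mathbb E\big(x_i\xi_i-\max\{M,\max_{l\in A}x_l\xi_l\}\big)_+ .
$$
This function takes values in $[0,C]$, is $C$-Lipschitz in $x_i$, and decreases as $A$ grows. Write $\Delta_i=\Delta_i^{[n]\setminus\{i\}}$. For each outcome only the largest asset contributes to $\sum_i\Delta_i$, so $\sum_i\Delta_i\le h\le Cb_n$.

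Let $t=\lceil2\log_2n\rceil$ and $r=\lfloor n/(2t)\rfloor$. Build disjoint sets $J_1,\dots,J_t$ of size $r$, one after another. Each starts from $A=\emptyset$ and repeatedly receives the unused index with the largest $\mathbb E\Delta_i^A(X)$. Let $J$ be their union, and let $i\notin J$.

The $r$ mean increments within $J_l$ sum to at most $Cb_n$, and each is at least $\mathbb E\Delta_i^{J_l}(X)$. The function $x_i\mapsto\mathbb E[\Delta_i^{J_l}\mid X_i=x_i]$ is therefore nonnegative, $C$-Lipschitz, and has mean at most $Cb_n/r$. Hence it is bounded by $\omega=C\sqrt{b_n/r}$.

Given $X_i$, the variables $\Delta_i^{J_1}(X),\dots,\Delta_i^{J_t}(X)$ are independent, and each exceeds $2\omega$ with probability at most $1/2$. All of them dominate $\Delta_i(X)$, so $\mathbb P[\Delta_i(X)>2\omega]\le n^{-2}$. The Efron–Stein inequality, applied conditionally on $X_J$, gives
$$
\|h-\mathbb E[h\mid X_J]\|^2\le\sum_{i\notin J}\|\Delta_i\|^2\le C\omega b_n+C/n\le Cn^{-1/3}.\qquad\square
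$$

**Proposition 3.2.** Suppose only that Assumption 3.1(i) holds, and let $\delta\in(0,1)$. For each of Examples 3.1 and 3.2 there is a class $\mathcal H$, depending only on $d$, $\varepsilon$ and the fixed constants, with $S,L\le C\varepsilon^{-C}$. ERM over this class has error at most $\varepsilon$ with probability at least $1-\varrho$, provided that
$$
m\ge C\varepsilon^{-C}\varrho^{-\delta}\cdot
\begin{cases}(\log d)^{1+\delta}&\text{in Example 3.1},\\ b_d^2\log d&\text{in Example 3.2}.\end{cases}
$$
For Example 3.2, the worst-case dependence on $d$ is optimal up to a factor $(\log d)^{3/2}$.

*Proof.* We first find a set $J$ with $|J|\le n:=\lceil C\varepsilon^{-3}\rceil$ and $\|f-\mathbb E[f\mid X_J]\|^2\le\varepsilon/96$.

In Example 3.1, we have $|\partial_if|\le Cc_i$. Let $J$ index the $\min\{n,d\}$ largest weights. The Poincaré inequality bounds the squared error by $C\sum_{i\notin J}c_i^2\le C/n$. Moreover,
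$$
\mathbb E[f\mid X_J=x_J]=\mathbb E\Big(\sum_{i\in J}x_i\xi_i-M\Big)_+,\qquad M=K_d-\sum_{i\notin J}X_i\xi_i .
$$

In Example 3.2, conditioning on $X_J$ preserves the form required in Lemma 3.5 up to an additive constant: it replaces $M$ by $\max\{M,\max_{i\notin J}X_i\xi_i\}$. Apply that lemma repeatedly until at most $n$ variables remain. The successive errors are orthogonal, and their squares sum to at most $C\sum_{l\ge0}(2^ln)^{-1/3}\le\varepsilon/96$. The accumulated constant lies in $[0,\sup f]$.

In both cases, replace the remaining expectation by an average of $N=\lceil Cn/\varepsilon\rceil$ independent copies, as in [13]. We may first cap $M$ at $v\sum_J\xi_i$, which does not change the integrand. The integrand has second moment at most $Cn$. By Markov's inequality, some realization has squared error at most $\varepsilon/96$ and all sampled coefficients bounded by $CnN$. Each summand is exactly a ReLU network with $O(n)$ nonzero parameters and depth $O(\log n)$. We obtain a class with $S,L,R/D\le C\varepsilon^{-C}$ and approximation error at most $\varepsilon/24$, where $D\ge1$ is an upper bound for $f$.

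For Example 3.2, take $D=D_d$ and apply Theorem 3.1 with $\lambda=0$. The lower bound is (3.13). For Example 3.1, Minkowski's inequality gives $\mathbb E|V|^p\le C_p$ for all $p$, and $f\le C$. Apply Lemma 3.1 with $D=C$ and $K=C_p(m^2/\varrho)^{1/p}$, for $p$ large in terms of $\delta$. $\square$

## 4. Conclusion

For non-degenerate Black–Scholes equations, a polynomial bound on the total sensitivity of the payoff is enough for ERM to reach any fixed accuracy with polynomially many samples. No network approximation of the payoff has to be assumed. The power of $d$ arises from two effects. Polynomial growth combined with log-normal tails amplifies the payoff by $\exp(\lambda s\sqrt{2\log d})$, and the logarithm of the complexity is quadratic in the logarithm of this amplification. For linear growth there is no amplification, so the network size is independent of the dimension.

The results concern the mean square error on the hypercube and exact minimizers of the empirical risk. The lower bound applies to estimators that see the regression data, and not to algorithms that evaluate the payoff at points of their choice. We have not addressed the cost of computing the minimizer.
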